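# Shallow ReLU Networks Are Hard to Learn without Biases or without Noise: A Limit for Greedy Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

In matrix sensing, a model of shallow networks with quadratic activations, group Lasso training followed by pruning and fine-tuning is known to give a small model that generalizes. We show that, under cryptographic assumptions, no efficient method has such a guarantee for ReLU networks with one hidden layer and Gaussian inputs. Earlier reductions for this problem needed both biases and label noise, and we remove each requirement in turn.

First, under the standard Learning with Errors (LWE) assumption, **bias-free** networks of polynomial width $r$ and polynomial norm cannot be learned in polynomial time. This holds even for noise-free labels given to $r^{1-\delta}$ bits, for any fixed $\delta>0$. Second, networks with biases cannot be learned from **exact labels of unlimited precision**. The second result additionally assumes a real-valued analogue of Learning Parity with Noise. In both cases, no efficient learner improves noticeably on the zero predictor, although polynomially many samples suffice statistically.

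## 1 Introduction

A common way to obtain a small network is to train a wide one with a sparsity penalty, delete its small neurons, and fine-tune the rest. Rajaraman, Devvrit, Mokhtari and Ramchandran [1] proved that this procedure recovers a model of minimal size in matrix sensing, and sketched an extension to quadratic activations. The networks pruned in practice use activations such as the ReLU, with output weights of both signs. This leads to the following question.

> *If Gaussian inputs are labeled by a small ReLU network with one hidden layer, can overparameterized training, pruning and fine-tuning find a model that generalizes? Can any efficient algorithm?*

There has been substantial progress on algorithms for teachers without biases. Teachers of width $r$ in dimension $d$ can be learned to error $\varepsilon$ in time $(dr/\varepsilon)^{O(r)}$ [2], and the problem is fixed-parameter tractable [3]. Fully polynomial time was recently achieved for positive output weights [4, 5], and then, with exact labels, for a fixed number of negative output weights [6].

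The lower bounds leave two gaps. Those of [7, 8] apply only to correlational statistical queries, a restriction that the algorithm of [3] escapes. Against all efficient algorithms, the closest result is due to Li, Zadik and Zampetakis [9], building on Song, Zadik and Bruna [10]. It gives hardness with inverse-polynomial label noise, and with smaller noise under stronger lattice assumptions. Its teachers imitate a periodic function of one projection of the input.

The first gap is that this construction needs *biases*, so it does not cover the class studied by the algorithms above. The second is that it needs *noise*: exact samples of a periodic neuron can be solved by lattice reduction [10]. Noise-free hardness is known for deeper networks [11, 12]. Chen, Gollakota, Klivans and Meka [12] proved it for two hidden layers and left one hidden layer open.

**Contributions.** Theorem 1 closes the first gap under LWE with polynomial modulus. It also lowers the noise to $2^{-r^{1-\delta}}$ without strengthening the assumption. In particular, the polynomial-time guarantees of [4, 5, 6] cannot extend to arbitrary signs.

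Theorem 3 closes the second gap under one further assumption: it is hard to detect an exact linear relation modulo 1 that holds on only a small fraction of the samples. The finite-field version of this assumption is standard. The real version is not, and we do not know how to derive it from LWE.

All our teachers have polynomially bounded norm. This matters because larger weights would let ReLUs imitate threshold gates, whose discrete outputs absorb noise. To our knowledge, these are the first hardness results against general algorithms in either setting.

## 2 Setup and Computational Framework

**Networks.** Write $(t)_+=\max(t,0)$. A network of width $r$ and its group Lasso norm are
$$f(X)=\sum_{i=1}^r \pm\,(\langle v_i,X\rangle+b_i)_+,\qquad \mathcal R(f)=\sum_{i=1}^r\|(v_i,b_i)\|_2 ,$$
with real parameters. The network is *bias-free* if every $b_i=0$.

Samples from a teacher $f_\star$ are pairs $(X,f_\star(X)+\sigma Z)$, where $X\sim\mathcal N(0,I_d)$. Throughout, $Z$ and $Z'$ denote fresh standard normal variables. The population loss is $\mathcal L_{\rm pop}(f)=\|f-f_\star\|^2$, in the Gaussian $L^2$ norm. We set $d=n+1$, write $X=(x_0,x)\in\mathbb R\times\mathbb R^n$, and take $n$ sufficiently large.

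**Learners.** An *efficient learner* runs in time polynomial in $d$, $r$ and $\mathcal R(f_\star)$. It reads the binary expansions of its samples as far as its running time allows. It may output any predictor that can be evaluated in polynomial time. A quantity is *negligible* if it is $n^{-\omega(1)}$.

**Definition.** A distribution over teachers is *unlearnable* if, for every efficient learner with output $\hat f$ and every constant $c$, except with negligible probability,
$$\big|\|f_\star\|^2-1\big|\le d^{-c}\qquad\text{and}\qquad \mathcal L_{\rm pop}(\hat f)\ge 1-d^{-c}.$$

**Indistinguishability.** A *source* draws a hidden key once and then emits independent samples. We write $P\approx Q$ if circuits of polynomial size, given polynomially many samples, distinguish the two sources with only negligible advantage.

Since circuits are non-uniform, a reduction may hardwire any randomness that is independent of its input. Reductions compute with polynomially many more bits than the distinguisher reads. Outside a negligible event, each continuous quantity that we truncate has marginal density at most $2^{\mathrm{poly}(n)}$. Rounding therefore changes outcomes with negligible probability, and we describe reductions in exact arithmetic.

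**Assumption 1 (LWE).** For every constant $c$ there are a polynomially bounded modulus $q\ge n^c$ and a distribution of integer errors $|e|\le qn^{-c}$ such that
$$(a,\ \langle s,a\rangle+e \bmod q)\ \approx\ (a,b).$$
Here the key $s$ is uniform in $\{\pm1\}^n$, and $a\in\mathbb Z_q^n$ and $b\in\mathbb Z_q$ are independent and uniform.

This follows from ordinary LWE with polynomial modulus [14, 15]. It therefore follows from the hardness, for quantum circuits, of approximating worst-case lattice problems within polynomial factors [13].

## 3 Removing the biases does not make teachers learnable

One might try to remove biases by replacing each $b_i$ with $b_ix_0$. A periodic function of a hidden projection $u$ then becomes $|x_0|$ times a function of $u/x_0$. However, a small network covers only polynomially many periods. On an inverse-polynomial fraction of the samples, $|x_0|$ is small enough to expose the end of this range, and those labels reveal information about $u$. A different construction is needed.

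**Theorem 1.** *Suppose Assumption 1 holds. Let $B=B(d)\ge1$ be any polynomially bounded integer, and let $2^{-B}\le\sigma\le1$. There is a distribution over bias-free teachers of width $O(Bd^{25})$ and norm $O(d^{21})$ that is unlearnable at noise level $\sigma$.*

**Corollary 2.** *Suppose Assumption 1 holds, and fix $\delta>0$. There is a distribution over bias-free teachers of polynomial width $r$ and polynomial norm that is unlearnable from noise-free labels truncated to $r^{1-\delta}$ bits after the binary point.*

We have not optimized the exponents.

**Proof sketch of Theorem 1.** The basic unit is $|x_0|G(u/x_0)$, where $G$ repeats one waveform on intervals of geometrically increasing length. Polynomially many neurons then cover an exponentially large range. We choose the waveform so that its powers, after centering, have many vanishing moments. The change in interval length then leaves no detectable low-frequency trace in the label distribution.

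Since $G$ is not periodic, an LWE sample cannot be used to evaluate it. Instead we draw the label first and the input second. When the unit is small compared with the noise, the conditional law of the input is a small perturbation of a Gaussian. Fourier inversion writes this law as a mixture of periodic perturbations, each of which can be sampled from LWE.

Thus a small unit is indistinguishable from independent noise. Many such units double the standard deviation of the Gaussian noise present, which hides units twice as large. After $B+1$ rounds, the entire teacher has been replaced by noise. The proof is in Appendix B.

## 4 Exact labels do not make teachers learnable

Corollary 2 does not cover a learner that reads, say, $r^2$ bits of each label. To handle such learners, a network must produce more pseudorandom digits than it has neurons.

**Assumption 2 (real LPN).** Let the key $w$ be uniform in $[0,2^n]^n$, and let $x\sim\mathcal N(0,I_n)$. Independently for each sample, let $y=\langle w,x\rangle \bmod 1$ with probability $1/n$, and otherwise let $y$ be uniform in $[0,1)$. Then $(x,y)\approx(x,\theta)$, where $\theta$ is uniform in $[0,1)$ and independent of $x$.

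Over large finite fields, the corresponding assumption is widely used, even with most labels uncorrupted [19, 20]. The lattice algorithm of [10] needs $n+1$ uncorrupted samples, and a random choice of samples has this property with probability $n^{-(n+1)}$.

**Remark.** An attack on Assumption 2 would detect exact linear relations among almost arbitrary outliers. Suppose that $y=\langle v,x\rangle$ with probability $1/n$, for some $\|v\|_2\le1$, and that otherwise $y$ has any conditional density of total variation at most $2^{n/4}$. Draw $w'$ uniformly from $[0,2^n]^n$ and replace $y$ by $2^{n/2}y+\langle w',x\rangle \bmod 1$. Up to negligible error, this gives the first source in Assumption 2, while data consisting only of outliers give the second. The associated estimation problem is list-decodable regression; see [22] for statistical query lower bounds.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. There is a distribution over teachers of width $O(d^{26})$ and norm $O(d^{21})$ that is unlearnable at noise level $\sigma=0$.*

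**Proof sketch of Theorem 3.** We add a subnetwork whose exact output looks like continuous noise. It rests on the identity
$$(t+\ell)_+-(t)_+=\ell\cdot\mathbf 1\{t>0\}\qquad\text{whenever } |t|>|\ell|. \tag{1}$$
If $\ell$ is an exponentially small affine function, two neurons of moderate norm multiply it *exactly* by a threshold gate, except with negligible probability. The gates have discrete outputs, so LWE lets us replace them by independent random bits.

Some of these bits form a large random integer, which hides the integer part of the remaining terms. The others switch on secret linear functions on nested, geometrically shrinking sets of samples. Assumption 2 then propagates randomness from the smallest set to the largest. The result is noise of size $2^{-n}$, to which Theorem 1 applies. The proof is in Appendix C.

## 5 Consequences for greedy pruning

Consider any procedure that trains a model of polynomial size, prunes it and fine-tunes it, in polynomial total time. It is an efficient learner, whatever its depth, regularizer, optimizer or pruning rule. On the teachers above, its output is therefore essentially no better than zero.

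The obstruction is computational. The teachers have polynomial group Lasso norm, so norm-based bounds [24] show that empirical risk minimization over a group Lasso ball generalizes from polynomially many samples, at any width. The analysis of [1] shows that, in matrix sensing, every bounded approximate second-order stationary point can be pruned to a good model. Under our assumptions, no such statement holds for general ReLU teachers and any objective for which these points can be found efficiently.

## 6 Conclusion

We showed that, under cryptographic assumptions, neither the absence of biases nor exact labels makes shallow ReLU networks efficiently learnable from Gaussian inputs. Guarantees for pruning must therefore use further structure in the teacher, such as positive output weights.

Three questions remain. We do not know whether Assumption 2 can be removed, or whether bias-free teachers are hard at unlimited precision. Also, the teachers in Theorem 3 have real weights, and the theorem does not cover learners whose running time may grow with the bit length of those weights.

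# Supplementary material

## A Pseudorandomness tools

Assumption 1 is in force throughout. For a key $s\in\{\pm1\}^n$, write $u=\langle s,x\rangle/\sqrt n$. Let $\phi$ and $\phi_n$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^n$, and let $\mathbb T=\mathbb R/\mathbb Z$. Two laws are *statistically close* if their total variation distance is negligible.

The first lemma combines the passage from LWE to Gaussian inputs [17] with the rounding argument of [18].

**Lemma 4.** *Let $N$ and $Q$ be polynomially bounded. For $t\le N$, let $\sqrt n\le|\omega_t|\le2^n$, and let $\psi_t$ be the index function of a partition of $\mathbb T$ into at most $Q$ arcs. For a uniform key $s$ and independent Gaussian $x_t$, the sequences*
$$\big(x_t,\psi_t(\omega_t\langle s,x_t\rangle)\big)_{t\le N}\qquad\text{and}\qquad\big(x_t,\psi_t(\theta_t)\big)_{t\le N}$$
*are indistinguishable, where the $\theta_t$ are independent and uniform. The same holds if the pairs $(\omega_t,\psi_t)$ are random, public, and independent of the key and the inputs.*

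*Proof.* By averaging, we may fix the pairs. Take a sample $(a,b)$ from either source in Assumption 1, with exponent $c$. Put $a'=(a+\xi)/q$ with $\xi$ uniform in $[0,1)^n$, so that $a'$ is uniform in $\mathbb T^n$. Draw $x_t$ from the Gaussian conditioned on $\omega_tx_t\equiv a'\pmod 1$. This requires only one-dimensional discrete Gaussian sampling. Output $(x_t,\psi_t(b/q))$.

By Poisson summation, $\omega_tZ\bmod1$ has density $1+O(e^{-2\pi^2n})$. Hence $x_t$ is statistically close to Gaussian.

For the LWE source, $b/q$ lies within $\beta=(n+1)n^{-c}$ of $\langle s,a'\rangle\equiv\omega_t\langle s,x_t\rangle$, which is uniform in $\mathbb T$. For the uniform source, $b/q$ can be coupled to lie within $\beta$ of a uniform variable independent of $x_t$. In both cases the two points fall in different arcs with probability at most $2Q\beta$. The distinguishing advantage is thus at most $4NQ\beta$ plus a negligible term. Since $c$ is arbitrary, it is negligible. ∎

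The next lemma applies the rejection sampling of [16] at a random frequency. Write $V(h)$ for the total variation of a function $h$, and $\hat h(\omega)=\int h(u)e^{-2\pi i\omega u}du$.

**Lemma 5.** *Let $\zeta$ have a law $P$ on $\mathbb R^2$ that does not depend on $s$. Let $h_\zeta:\mathbb R\to\mathbb R$ be compactly supported functions, also independent of $s$, with*
$$V(h_\zeta)\le 1/n,\qquad \sup_{|\omega|\le n}|\hat h_\zeta(\omega)|\le\nu$$
*for one negligible $\nu$. Consider a source whose samples $(\zeta,x)$, given $s$, have law within negligible $L^1$ distance of*
$$P(d\zeta)\,(1+h_\zeta(u))\,\phi_n(x)\,dx .$$
*This source is indistinguishable from $P\otimes\mathcal N(0,I_n)$.*

*Proof.* Fix $\zeta$ and write $h=h_\zeta$. Integration by parts gives $|\hat h(\omega)|\le V(h)/(2\pi|\omega|)$. Let $\Omega=\{n\le|\omega|\le2^n\}$ and $h^\sharp(u)=\int_\Omega\hat h(\omega)e^{2\pi i\omega u}d\omega$. By Plancherel,
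$$\Big(\int|h-h^\sharp|\,\phi\Big)^2\le\int|h-h^\sharp|^2\le 2n\nu^2+2^{-n}.$$
Moreover $\int_\Omega|\hat h|\le V(h)\,n\ln 2/\pi<1$.

Define a random pair $(\omega,\vartheta)$ as follows. With sub-probability density $|\hat h(\omega)|$ on $\Omega$, choose $\omega$ and set $\vartheta=\arg\hat h(\omega)$. With the remaining probability, set $\omega=n$ and take $\vartheta$ uniform in $[0,2\pi)$. Then
$$1+h^\sharp(u)=\mathbb E\big[1+\cos(2\pi\omega u+\vartheta)\big].$$

To produce a sample, draw $\zeta$, then $(\omega,\vartheta)$, then $n$ independent Gaussian candidates $x$. Accept each candidate with probability $\frac12(1+\cos(2\pi\omega u+\vartheta))$, and output $\zeta$ with the first accepted candidate. Given $(\omega,\vartheta)$, the overall acceptance probability is $\frac12+O(e^{-2\pi^2n^2})$. The output is therefore statistically close to a sample of the source.

Once its uniform coin is fixed, each acceptance decision is a function of $(\omega/\sqrt n)\langle s,x\rangle\bmod 1$ that is constant on each of two arcs. By Lemma 4 we may replace all these phases by independent uniform variables. The selected candidate is then Gaussian and independent of $\zeta$. ∎

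**Lemma 6.** *Let $f_\star$ be a random teacher of polynomial width and norm, and let $\sigma\le1$. Suppose its samples are indistinguishable from samples $(X,y)$ of a fixed law satisfying*
$$|\mathbb E[y\mid X]|\le2^{-n},\qquad |\mathbb Ey^2-1-\sigma^2|\le2^{-n},\qquad \mathbb Ey^4\le\mathrm{poly}(n).$$
*Then the teacher distribution is unlearnable.*

*Proof.* By Gaussian concentration, there is a polynomial $\Lambda$ such that clipping $f_\star$ to $[-\Lambda,\Lambda]$ changes it negligibly in $L^2$. Run the learner and clip its output to obtain $\bar f$. Whenever $\mathcal L_{\rm pop}(\hat f)\le1$, the loss of $\bar f$ exceeds that of $\hat f$ by at most a negligible amount.

Using fresh samples and medians of means, estimate
$$\mathbb Ey^2-\sigma^2\qquad\text{and}\qquad\mathbb E(y-\bar f(X))^2-\sigma^2$$
to within $d^{-c}/4$, with negligible failure probability. For the teacher, these quantities are $\|f_\star\|^2$ and $\mathcal L_{\rm pop}(\bar f)$. For the fixed law, up to negligible errors, the first equals 1 and the second is at least 1.

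Accept if the first estimate differs from 1 by more than $d^{-c}/2$, or if the second is below $1-d^{-c}/2$. This test accepts the fixed law with negligible probability. It must therefore accept the teacher with negligible probability, which gives both conclusions. ∎

## B Hardness without biases: Proof of Theorem 1

### B.1 A waveform whose powers have vanishing moments

Moment matching is a standard way to hide a direction [23]. We need it for many powers of one function simultaneously.

**Lemma 7.** *For every $D\ge1$ there is a continuous function $g:[0,1]\to[0,1]$ with finitely many linear pieces, $g(0)=g(1)=0$ and $\max g=1$, such that, with $m_l=\int_0^1g^l$,*
$$\int_0^1\big(g(t)^l-m_l\big)\,t^p\,dt=0\qquad(1\le l\le D,\ 0\le p\le D).$$

*Proof.* The Gauss–Legendre rule with $D+1$ nodes in $(0,1)$ has positive weights. Perturbing its nodes, we obtain distinct points $t_{ij}\in(0,1)$ and weights $w^*_{ij}>0$, for $1\le i\le D$ and $0\le j\le D$, with
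$$\sum_jw^*_{ij}t_{ij}^p=\frac1{p+1}\qquad\text{for all } i \text{ and } 0\le p\le D.$$
For small $\epsilon>0$ and $w$ near $w^*$, let
$$g(t)=\sum_{i,j}\frac iD\Big(1-\frac{|t-t_{ij}|}{\epsilon w_{ij}}\Big)_+ .$$
The summands have disjoint supports inside $(0,1)$. Hence
$$\Phi_{lp}(\epsilon,w):=\frac1\epsilon\int_0^1 g^lt^p\,dt=\sum_{i,j}\Big(\frac iD\Big)^lw_{ij}\int_{-1}^1(1-|v|)^l(t_{ij}+\epsilon w_{ij}v)^p\,dv .$$
The right side is a polynomial in $(\epsilon,w)$, and
$$\Phi_{lp}(0,w)=\frac2{l+1}\sum_i\Big(\frac iD\Big)^l\sum_jw_{ij}t_{ij}^p .$$
This linear map of $w$ is invertible: it applies a Vandermonde matrix in the nodes for each $i$, followed by a scaled Vandermonde matrix in the distinct nonzero heights $i/D$.

By the implicit function theorem, for small $\epsilon>0$ there is a positive $w$ with $\Phi(\epsilon,w)=\Phi(0,w^*)$. Since $\Phi_{lp}(0,w^*)=\Phi_{l0}(0,w^*)/(p+1)$, this choice gives $\int g^lt^p=m_l/(p+1)$. ∎

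Fix one such function for each $D$. Let $D=D(n)$ tend to infinity so slowly that the corresponding $g$ has at most $n$ pieces and is $n$-Lipschitz. Then $n^{-D}$ is negligible.

Let $\mu$ be the law of $g(t)$ for uniform $t\in[0,1]$. Since $g$ has a linear piece that rises from 0 to 1 with slope at most $n$,
$$\mu\ \ge\ \tfrac1n\,\mathrm{Leb}|_{[0,1]}. \tag{2}$$

### B.2 The bias-free unit

Put $K=n^4$ and $J=2nK$. For $0\le j\le J$, let $\tau_j=(1+1/K)^j-1$ and $\tau_{-j}=-\tau_j$. Then $\tau_J\ge4^n-1$, and every $t\in[\tau_j,\tau_{j+1}]$ satisfies
$$\frac{1+|t|}{2K}\le\tau_{j+1}-\tau_j\le\frac{1+|t|}{K}. \tag{3}$$
Define $G(t)=g\big((t-\tau_j)/(\tau_{j+1}-\tau_j)\big)$ on $[\tau_j,\tau_{j+1}]$ for $-J\le j<J$, and $G=0$ elsewhere.

**Lemma 8.** *The function $\Psi_s(X)=|x_0|\,G(u/x_0)$ is computed by a bias-free network of width $O(n^6)$ and norm $O(n^{11})$.*

*Proof.* Write $G(t)=\sum_ic_i(t-\xi_i)_+$, with at most $2Jn+1$ knots $\xi_i$. By (3), the jumps in slope satisfy $|c_i|\le4nK/(1+|\xi_i|)$.

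Since $G$ vanishes for large $t$, we have $\sum_ic_i(t-\xi_i)\equiv0$. Hence also $G(t)=\sum_ic_i(\xi_i-t)_+$. Using the first expression when $x_0>0$ and the second when $x_0<0$ gives
$$\Psi_s(X)=\sum_ic_i\,(u-\xi_ix_0)_+ .$$
Each neuron contributes $|c_i|\sqrt{1+\xi_i^2}\le4n^5$ to the norm. ∎

### B.3 One unit is indistinguishable from noise

Set $\alpha=n^{-8}$.

**Lemma 9.** *For a uniform key $s$ and a fresh $\eta\sim\mu$ in each sample,*
$$\big(X,\ \alpha G(u/x_0)+Z\big)\ \approx\ \big(X,\ \alpha\eta+Z\big).$$

*Proof.* Let $H_l$ be the probabilists' Hermite polynomials. Since $\|\phi^{(l)}\|_{L^1}\le\sqrt{l!}$, Taylor's theorem gives, for $v\in[0,1]$,
$$\int\Big|\phi(y-\alpha v)-\phi(y)\sum_{l=0}^D\frac{(\alpha v)^lH_l(y)}{l!}\Big|\,dy\le\alpha^{D+1}.$$
Let $p(y)=\mathbb E\,\phi(y-\alpha\eta)$. Apply this estimate at $v=G(u/x_0)$ and subtract its average over $v\sim\mu$. Up to an $L^1$ error of $2\alpha^{D+1}$, the conditional density of the label in the first source is
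$$p(y)\Big[1+\sum_{l=1}^Db_l(y)\big(G(u/x_0)^l-m_l\big)\Big],\qquad b_l(y)=\frac{\alpha^lH_l(y)\phi(y)}{l!\,p(y)}. \tag{4}$$
For $|y|\le\sqrt n$ we have $p(y)\ge\phi(y)/2$. The Hermite generating function then gives
$$\sum_{l=1}^D|b_l(y)|\le2\big(e^{\alpha|y|+\alpha^2/2}-1\big)\le4\alpha\sqrt n. \tag{5}$$

Call $\zeta=(x_0,y)$ *good* if $|y|\le\sqrt n$ and $2^{-n}\le|x_0|\le\sqrt n$. For good $\zeta$, let $\mathcal I$ consist of the intervals $x_0\cdot[\tau_j,\tau_{j+1}]$ that meet $[-\sqrt n,\sqrt n]$. They cover this window, because $|x_0|\tau_J\ge\sqrt n$. By (3), each has length at most $2\sqrt n/K$. Define
$$h_\zeta(u)=\sum_{I\in\mathcal I}\sum_{l=1}^Db_l(y)\big(G(u/x_0)^l-m_l\big)\mathbf 1_I(u),$$
and set $h_\zeta=0$ for all other $\zeta$. We check the hypotheses of Lemma 5.

*Variation.* Each function $(G(u/x_0)^l-m_l)\mathbf 1_I(u)$ has at most $n$ monotone pieces and two jumps, each contributing at most 1. By (5),
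$$V(h_\zeta)\le2J(n+2)\cdot4\alpha\sqrt n=O(n^{-3/2})\le1/n .$$

*Low frequencies.* By Lemma 7, each of these functions is orthogonal to all polynomials of degree at most $D$. For $|\omega|\le n$, the exponential $e^{-2\pi i\omega u}$ differs on $I$ from such a polynomial by at most $(2\pi n|I|)^{D+1}\le n^{-D-1}$. The intervals have total length at most $3\sqrt n$, so $|\hat h_\zeta(\omega)|\le n^{-D}$.

*The law of a sample.* Let $P$ have density $\phi(x_0)p(y)$. When $\zeta$ is good and $|u|\le\sqrt n$, the bracket in (4) equals $1+h_\zeta(u)$ almost everywhere. The complementary event has exponentially small mass under the true law. The same holds under $P(d\zeta)(1+h_\zeta(u))\phi_n(x)dx$, since $|h_\zeta|\le1/n$. The two measures are therefore within negligible $L^1$ distance.

Lemma 5 now applies, and $P\otimes\mathcal N(0,I_n)$ is the second source. ∎

### B.4 Many units double the noise

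Set $M=n^{19}$ and $\Sigma=\alpha\sum_{i=1}^{2M}(-1)^i\eta_i$, with independent $\eta_i\sim\mu$.

**Lemma 10.** *The variable $\Sigma$ has mean zero and variance in $[n^2/6,\ n^3/2]$. It is statistically close to $W+\sqrt3Z$ for some polynomially bounded $W$ independent of $Z$.*

*Proof.* By (2) and $\eta\in[0,1]$, we have $1/(12n)\le\operatorname{Var}\eta\le1/4$. This gives the first claim.

Let $\mu_0$ be $\mathcal N(1/2,1/n)$ conditioned on $[0,1]$. Its density is at most $\sqrt n$, so (2) gives
$$\mu=n^{-3/2}\mu_0+(1-n^{-3/2})\mu_1$$
for some probability law $\mu_1$. Sample each $\eta_i$ through this mixture. By a Chernoff bound, at least $3n^{17}$ indices use $\mu_0$, except with exponentially small probability.

Replace the first $3n^{17}$ of these variables by unconditioned Gaussians. This costs at most $6n^{17}e^{-n/8}$ in total variation. Their centered contribution to $\Sigma$ is Gaussian with variance $\alpha^2\cdot3n^{17}/n=3$, regardless of the mixture choices and the other variables. Let $W$ be the remainder. ∎

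### B.5 Putting it all together

Let $\sigma_j=2^j\sigma_0$ and $\Xi=\sum_{j=0}^B\sigma_j\Sigma_j$, where the $\Sigma_j$ are independent copies of $\Sigma$. Choose $\sigma_0$ so that $\operatorname{Var}\Xi=1$. Lemma 10 gives
$$n^{-3/2}\le\sigma_B\le3/n. \tag{6}$$
With independent uniform keys $s_{ji}$, define the teacher
$$f_\star=\sum_{j=0}^B\sum_{i=1}^{2M}(-1)^i\alpha\sigma_j\Psi_{s_{ji}}. \tag{7}$$
By Lemma 8 and (6), it is bias-free, with width $O(Bn^{25})$ and norm $O(n^{21})$. We claim that
$$\big(X,\ f_\star(X)/|x_0|+\sigma_0Z\big)\ \approx\ \big(X,\ \Xi+\sigma_0Z\big). \tag{8}$$

Since $\sigma_j^2+3\sigma_j^2=\sigma_{j+1}^2$, induction with Lemma 10 shows that, for $0\le j\le B+1$,
$$\sigma_0Z+\sum_{j'<j}\sigma_{j'}\Sigma_{j'}\quad\text{is statistically close to}\quad W_j+\sigma_jZ, \tag{9}$$
with $W_j$ independent of $Z$.

Now replace the values of $G$ on the left of (8) by fresh variables of law $\mu$, one unit at a time, in lexicographic order of $(j,i)$. To simulate step $(j,i)$, take samples $(X,y)$ from either source in Lemma 9. Output $X$ together with the sum of three terms:

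- $W_j+(-1)^i\sigma_jy$;
- the fresh replacements for the earlier units of round $j$, with their coefficients;
- the true values of all later units, with their coefficients, computed from $X$ using keys drawn by the reduction.

By (9) and the symmetry of $Z$, the two sources give outputs statistically close to the two adjacent hybrids. There are polynomially many steps, with a common polynomial bound on the sizes of their reductions. This proves (8).

If $|x_0|\le\sqrt n$, then $|x_0|\sigma_0\le2^{-B}\le\sigma$ by (6). Multiply the label in (8) by $|x_0|$ and add $\sqrt{\sigma^2-x_0^2\sigma_0^2}\,Z'$. Since $|x_0|>\sqrt n$ has negligible probability, we obtain
$$\big(X,\ f_\star(X)+\sigma Z\big)\ \approx\ \big(X,\ |x_0|\,\Xi+\sigma Z\big). \tag{10}$$
The variable $\Xi$ is independent of $X$ and polynomially bounded, with mean 0 and variance 1. Lemma 6 completes the proof of Theorem 1. ∎

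### B.6 Proof of Corollary 2

Let $b=n^C$, and use (7) with $B=b+n$ and $\sigma=2^{-B}$. For a sufficiently large integer $C$, we have $b\ge r^{1-\delta}$.

The $b$-bit truncations of $f_\star(X)$ and $y=f_\star(X)+\sigma Z$ agree unless $|Z|>\sqrt n$ or $y$ lies within $\sigma\sqrt n$ of $2^{-b}\mathbb Z$. The first event is negligible. For the second, consider the right side of (10). By (6) and (9), given $x_0$, its label is statistically close to one with an independent Gaussian summand of standard deviation at least $|x_0|n^{-3/2}$. For such a label, the event has probability at most
$$2\sigma\sqrt n\,\big(2^b+n^{3/2}/|x_0|\big).$$
This is negligible outside the negligible event $|x_0|<2^{-n/2}$.

The event can be tested efficiently, so it is also negligible on the left side of (10). Truncated noise-free labels can therefore be simulated from noisy ones, and Theorem 1 applies. ∎

## C Hardness with exact labels: Proof of Theorem 3

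### C.1 Exact gates with bounded weights

Let $\kappa=2^{-3n}$, and write $\{t\}$ for the fractional part of $t$. For a key $s$, a number $\beta\in(0,1]$ and an affine function $\ell$, put $t=n\langle s,x\rangle$ and define
$$\Gamma_{s,\beta,\ell}(x)=\sum_{z=-n^2}^{n^2}\Big[(t-z+\kappa\ell(x))_+-(t-z)_+-(t-z-\beta+\kappa\ell(x))_++(t-z-\beta)_+\Big].$$
Suppose that $|t|\le n^2$, that $|\ell(x)|\le2^{2n}$, and that $t$ is farther than $2^{-n}$ from $\mathbb Z\cup(\mathbb Z+\beta)$. Then (1) gives
$$\Gamma_{s,\beta,\ell}(x)=\kappa\,\ell(x)\,\mathbf 1\big\{\{t\}<\beta\big\}. \tag{11}$$
Since $t\sim\mathcal N(0,n^3)$, the conditions on $t$ fail with exponentially small probability.

Draw independent uniform keys $s,s_0,\dots,s_{2n-1}$, and independent vectors $w_0,\dots,w_{n^2}$ uniform in $[0,2^n]^n$. Set $\beta_l=(1-1/n)^l$ and
$$E=\sum_{l=0}^{n^2}\Gamma_{s,\ \beta_l,\ \langle w_l,\cdot\rangle}+\sum_{j=0}^{2n-1}\Gamma_{s_j,\ 1/2,\ 2^j}.$$
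This network has width $O(n^4)$, and each neuron has norm $O(n^2)$. The use of geometrically decreasing densities is inspired by variable-density LPN [21].

### C.2 The network $E$ imitates continuous noise

**Lemma 11.** *Under Assumptions 1 and 2, $(x,E(x))\approx(x,\Upsilon)$, where $\Upsilon$ is uniform in $[0,2^{-n})$ and independent of $x$.*

*Proof.* We change the source in three steps.

*Step 1: random gates.* Except with negligible probability, $\|x\|_2\le n$. Then $|\langle w_l,x\rangle|\le n^22^n\le 2^{2n}$ for all $l$, so (11) holds for every gate outside a negligible event.

Apply Lemma 4 with frequency $n$ to each of the $2n+1$ keys in turn. Each reduction draws all the other parameters itself. This shows that $(x,E(x))$ is indistinguishable from
$$\Big(x,\ \kappa\Big(I+\sum_{l=0}^{L}\langle w_l,x\rangle\Big)\Big).$$
Here $I$ and $L$ are fresh in each sample, and independent of each other and of $x$. The integer $I$ is uniform in $\{0,\dots,2^{2n}-1\}$, and $\Pr(L\ge l)=\beta_l$ for $0\le l\le n^2$.

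*Step 2: removing the integer part.* The inner sum has absolute value $O(n^42^n)$. Shifting $I$ by its integer part changes the law of $I$ by $O(n^42^{-n})$ in total variation. We may therefore replace the label by $\kappa(I+F)$, where
$$F=\Big\{\sum_{l=0}^L\langle w_l,x\rangle\Big\}.$$

*Step 3: randomizing the fractional part.* Let $\mathcal H_j$ be the source $(x,F)$, modified so that $F$ is replaced by a fresh uniform variable whenever $L\ge j$. Since $\Pr(L=n^2)\le e^{-n}$, the unmodified source is statistically close to $\mathcal H_{n^2}$.

For $0\le j<n^2$, we show that $\mathcal H_{j+1}\approx\mathcal H_j$. The reduction draws $w_0,\dots,w_{j-1}$ and generates each sample as follows.

- With probability $1-\beta_j$, it draws $L$ conditioned on $L<j$ and generates $(x,F)$ itself.
- Otherwise, it takes a sample $(x,y)$ from one of the sources in Assumption 2 and outputs $\big(x,\{y+\sum_{l<j}\langle w_l,x\rangle\}\big)$.

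We have $\Pr(L=j\mid L\ge j)=1/n$. The first source in Assumption 2 therefore produces exactly $\mathcal H_{j+1}$, with its key serving as $w_j$. The second source produces exactly $\mathcal H_j$.

After $n^2$ steps we reach $\mathcal H_0$, where $F$ is always uniform and independent of $x$. Then $\kappa(I+F)$ is uniform in $[0,2^{-n})$. ∎

### C.3 Putting it all together

Let $f$ be the teacher (7) with $B=2n$, drawn independently of $E$, and put $f_\star(X)=f(X)+E(x)$. This network has width $O(n^{26})$ and norm $O(n^{21})$. Its exact samples satisfy
$$
\begin{aligned}
\big(X,\ f(X)+E(x)\big)
&\approx\big(X,\ f(X)+\Upsilon\big)\\
&\approx\big(X,\ f(X)+2^{-2n}Z+\Upsilon\big)\\
&\approx\big(X,\ |x_0|\,\Xi+2^{-2n}Z+\Upsilon\big).
\end{aligned}
$$
The first relation is Lemma 11, with the reduction drawing $f$ and $x_0$ itself. The second holds because adding $2^{-2n}Z$ changes the law of $\Upsilon$ by at most $2^{-n}$ in total variation. The third follows from (10).

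The final label has conditional mean $2^{-n-1}$, second moment $1+O(2^{-2n})$, and polynomially bounded fourth moment. Lemma 6 with $\sigma=0$ proves Theorem 3. ∎
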